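\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\bw}{{\pmb w}}
\newcommand{\bv}{{\pmb v}}
\newcommand{\bg}{{\pmb g}}
\newcommand{\by}{{\pmb y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{On the proof and the step size in the exponential convergence theorem for SGD under the PL condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Bassily, Belkin and Ma~\cite{BBM18} asserts that mini-batch SGD, run with an explicit constant step size, converges exponentially on smooth interpolating losses under the Polyak-Lojasiewicz (PL) condition. We show that the statement is false as printed, already for least squares. We then prove the corrected statement in a few lines, for every batch size and with constants that are attained. The proof is shorter than the original, but it rests on the known strong growth argument, and we have not found one that is strictly simpler than the best in the literature. We also answer a question from~\cite{BBM18}: the step size cannot be chosen independently of the PL constant.
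\end{abstract}

\section{Introduction}

When a model fits all of its training data, the noise in its stochastic gradients shrinks with the loss, and SGD can converge without a decaying step size. This note concerns the basic non-convex result of that kind.

Let $\cL=\frac1n\sum_{i=1}^n\ell_i$ be a $\lambda$-smooth average of non-negative $\beta$-smooth losses, with $\|\nabla\cL\|^2\ge\alpha\cL$. Theorem~1 of~\cite{BBM18} asserts that SGD with batch size $m$ satisfies
\begin{equation}\label{eq:rate}
\E\,\cL(\bw_t)\le\Big(1-\frac{\alpha\eta}{2}\Big)^t\cL(\bw_0)
\end{equation}
when $\eta$ is the first of the following two step sizes:
\[
\eta^*(m)\triangleq\frac{\alpha m}{\lambda\,(\beta+\lambda(m-1))},
\qquad\qquad
\bar\eta(m)\triangleq\frac{\alpha m}{\lambda\,(2\beta+\alpha(m-1))}.
\]
This fails for the single loss $w^2/2$. There $\alpha=2$ and $\beta=\lambda=1$, so $\eta^*(m)=2$ and $w_{t+1}=-w_t$. The slip is in the last step of the original proof. That proof correctly reaches the one-step factor $1-\alpha\eta+\alpha\eta^2/(2\bar\eta(m))$, whose minimizer is $\bar\eta(m)$ and not $\eta^*(m)$. We therefore take~\eqref{eq:rate} with $\eta=\bar\eta(m)$ as the theorem at full strength.

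\paragraph{Technical contributions:}
Section~\ref{sec:proof} proves~\eqref{eq:rate} from the definitions for all $0<\eta\le\bar\eta(m)$. The proof needs neither the optimization over $\eta$ in~\cite{BBM18} nor the side condition $\eta\le2/\lambda$ used there. It also yields the printed statement for large batches, and for all batches if the PL condition is read as $\|\nabla\cL\|^2\ge2\alpha\cL$. Our goal was a proof simpler than every known one, and we fall short of it: the argument matches the shortest ones cited below and uses the same mechanism.

The other two sections show that the statement cannot be strengthened in two natural ways. Section~\ref{sec:sharp} shows that the corrected bound is attained, and that the printed one fails for small batches at every condition number. Section~\ref{sec:alpha} shows that the step size must depend on $\alpha$. We have not seen either the error or this last result recorded elsewhere.

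\paragraph{Related Work:}
The deterministic argument is due to Polyak~\cite{Polyak63}; see also~\cite{KNS16}. The expansion of the mini-batch second moment and the bound $\|\nabla\ell_i\|^2\le2\beta\ell_i$ are standard, and both appear in~\cite{MBB17,BBM18}. The closest work is by Vaswani, Bach and Schmidt~\cite[Proposition~1 and Theorem~4]{VBS19}. They use the PL inequality to obtain the strong growth condition (see~\cite{SL13}), which bounds the second moment of the stochastic gradient by a multiple of $\|\nabla\cL\|^2$, and deduce exponential convergence from it. Our proof is theirs with the mini-batch constant inserted. Fan, Thrampoulidis and Schmidt~\cite[Theorem~3]{FTS23} give a three-line proof starting from a weak growth condition.

The corrected step size is also not new. It is a special case of the step size condition in~\cite[Corollary~14]{LR20}, and similar mini-batch bounds appear in~\cite[Corollary~4.7]{GSL21} and~\cite[Theorem~7]{LZB22}. Liu et al.~\cite{LDBDM23} remark that the PL condition alone appears too weak for faster rates, and obtain large step sizes under an additional ``aiming'' condition.

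\section{A Short Proof of Exponential Convergence}\label{sec:proof}

Let $\cH$ be a real Hilbert space.

\begin{defn}[Smooth and PL functions]
Let $c,\alpha>0$. A differentiable function $f:\cH\to[0,\infty)$ is $c$-smooth if
\[
f(\bw+\bv)\le f(\bw)+\langle\nabla f(\bw),\bv\rangle+\frac c2\|\bv\|^2\qquad\text{for all }\bw,\bv\in\cH,
\]
as holds whenever $\nabla f$ is $c$-Lipschitz. It is $\alpha$-PL if $\|\nabla f(\bw)\|^2\ge\alpha f(\bw)$ for all $\bw\in\cH$.
\end{defn}

\begin{assumption}\label{as:main}
The losses $\ell_1,\dots,\ell_n$ are non-negative and $\beta$-smooth, and their average $\cL$ is $\lambda$-smooth and $\alpha$-PL.
\end{assumption}

This is the setting of~\cite{BBM18}, where non-negativity is invoked within the proof.\footnote{The source also calls $\cL$ bounded, which we read as bounded below. An upper bound would make the theorem vacuous: if $\nabla\cL$ is $\lambda$-Lipschitz, then $\cL(\bw+\nabla\cL(\bw)/\lambda)\ge(1+\frac{\alpha}{2\lambda})\cL(\bw)$, so $\sup\cL$ is $0$ or $\infty$.} No minimizer need exist. The interpolation assumption of~\cite{BBM18}, that $\cL(\bw_k)\to0$ forces every $\ell_i(\bw_k)\to0$, is automatic because $0\le\ell_i\le n\cL$.

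From any $\bw_0\in\cH$, mini-batch SGD sets
\[
\bw_{t+1}=\bw_t-\eta\,\bg_t,\qquad \bg_t=\frac1m\sum_{j=1}^m\nabla\ell_{i_t^{(j)}}(\bw_t),
\]
where the indices $i_t^{(j)}$ are independent and uniform on $\{1,\dots,n\}$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:main}, the bound~\eqref{eq:rate} holds for all $m\ge1$, $0<\eta\le\bar\eta(m)$ and $t\ge0$.
\end{theorem}

\begin{proof}
Condition on $\bw_t$. Functions written without an argument are evaluated there. By smoothness,
\begin{equation}\label{eq:self}
0\le\ell_i\big(\bw_t-\nabla\ell_i/\beta\big)\le\ell_i-\|\nabla\ell_i\|^2/(2\beta).
\end{equation}
Now $\|\bg_t\|^2$ is the average of $m^2$ inner products of sampled gradients. By~\eqref{eq:self} and the PL inequality, the $m$ diagonal ones have mean at most $2\beta\cL\le\frac{2\beta}{\alpha}\|\nabla\cL\|^2$. By independence, the others have mean $\|\nabla\cL\|^2$. Hence
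\[
\E\|\bg_t\|^2\le\frac{2\beta/\alpha+m-1}{m}\,\|\nabla\cL\|^2\le\frac{\|\nabla\cL\|^2}{\lambda\eta},
\]
where the last step is the hypothesis $\eta\le\bar\eta(m)$. Since $\E\,\bg_t=\nabla\cL$, smoothness of $\cL$ gives
\[
\E\,\cL(\bw_{t+1})\le\cL-\eta\|\nabla\cL\|^2+\frac{\lambda\eta^2}{2}\,\E\|\bg_t\|^2
\le\cL-\frac\eta2\|\nabla\cL\|^2\le\Big(1-\frac{\alpha\eta}{2}\Big)\cL .
\]
This holds at every point, so the factor is non-negative unless $\cL\equiv0$, a trivial case. Take total expectations and iterate.
\end{proof}

\section{Sharpness and the Printed Step Size}\label{sec:sharp}

We first record two situations in which the step size printed in~\cite{BBM18} is valid.

\begin{corollary}\label{cor:printed}
Under Assumption~\ref{as:main}, the bound~\eqref{eq:rate} holds with $\eta=\eta^*(m)$ if either
\begin{itemize}
\item[(a)] $(m-1)(\lambda-\alpha)\ge\beta$, or
\item[(b)] $\|\nabla\cL\|^2\ge2\alpha\cL$ everywhere, which is the normalization of~\cite{KNS16}.
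\end{itemize}
In case (b) the factor improves to $1-\alpha\eta^*(m)$.
\end{corollary}

\begin{proof}
Condition (a) is a rearrangement of $\eta^*(m)\le\bar\eta(m)$. For (b), assume $\cL\not\equiv0$. The argument~\eqref{eq:self} applied to $\cL$ gives $\|\nabla\cL\|^2\le2\lambda\cL$, so $\alpha\le\lambda$. Thus $\eta^*(m)\le\frac{\alpha m}{\lambda(\beta+\alpha(m-1))}$, and Theorem~\ref{thm:main} applies with $2\alpha$ in place of $\alpha$.
\end{proof}

The next example is a one-coordinate version of the orthogonal least squares example in~\cite[Section~4.2]{MBB17}.

\begin{claim}\label{cl:tight}
For all $n,m\ge1$ there is an instance of Assumption~\ref{as:main} with $(\alpha,\lambda,\beta)=(2,1,n)$ and $\cL(\bw_0)>0$ such that:
\begin{itemize}
\item[(i)] for $\eta=\bar\eta(m)$, equality holds in~\eqref{eq:rate} for every $t$;
\item[(ii)] for every $\eta>\bar\eta(m)$, the bound~\eqref{eq:rate} fails at $t=1$;
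\item[(iii)] for $\eta=\eta^*(m)$, we have $\E\,\cL(\bw_t)=\cL(\bw_0)$ for every $t$.
\end{itemize}
\end{claim}

\begin{proof}
On $\re$, take $\ell_1(w)=nw^2/2$, let the other losses be zero, and start at $w_0=1$. Then $\cL(w)=w^2/2$, $\bar\eta(m)=m/(n+m-1)$ and $\eta^*(m)=2\bar\eta(m)$. Each step multiplies $w_t$ by an independent copy of $1-\eta X$, where $X$ is $n/m$ times a $\mathrm{Binomial}(m,1/n)$ variable. Since $\E X=1$ and $\E X^2=1/\bar\eta(m)$,
\[
\E\,\cL(w_t)=\big(1-2\eta+\eta^2/\bar\eta(m)\big)^t\,\cL(w_0).
\]
The factor in~\eqref{eq:rate} is $1-\eta$ here, and all three statements follow.
\end{proof}

The failure of the printed bound is not special to the extreme case $\alpha=2\lambda$.

\begin{claim}\label{cl:ill}
For every integer $k\ge1$ and every $\mu\in(0,1]$ there is an instance of Assumption~\ref{as:main} with $(\alpha,\lambda,\beta)=(2\mu,1,k+\mu)$ on which~\eqref{eq:rate} with $\eta=\eta^*(m)$ fails at $t=1$ for all $m\le k$.
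\end{claim}

\begin{proof}
On $\re\times\re^k$, take the $2k$ losses $\frac12(\sqrt\mu\,x\pm\sqrt k\,y_j)^2$, $1\le j\le k$. Their average is $\frac12(\mu x^2+\|\by\|^2)$, and the constants are as stated. At $\bw_0=(1,0)$ their gradients are $(\mu,\pm\sqrt{\mu k}\,{\pmb e}_j)$, so
\[
\E\,\cL(\bw_1)/\cL(\bw_0)=(1-\mu\eta)^2+\eta^2k/m>1-2\mu\eta+\eta^2k/m .
\]
If $m\le k$, then $\eta^*(m)=2\mu m/(k+\mu+m-1)\ge\mu m/k$. At this step size the right side is at least $1-\mu\eta=1-\alpha\eta/2$.
\end{proof}

For the same constants and $\mu\le1/(2k+3)$, Corollary~\ref{cor:printed}(a) gives the printed bound for all $m\ge k+2$. For these ill-conditioned problems, the printed statement thus changes from false to true at about the critical batch size $\beta/\lambda+1$ of~\cite{MBB17}.

\section{The Step Size Must Depend on the PL Constant}\label{sec:alpha}

For convex losses with a strongly convex average, SGD converges exponentially with a step size that depends only on $\beta$, $\lambda$ and $m$~\cite[Theorem~1]{MBB17}. Whether this is possible under the PL condition was left open in~\cite{BBM18}. We show that it is not. In our example a weak gradient points toward the origin, and tangential noise cancels its effect exactly, so that the iterates stay on a circle.

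\begin{theorem}\label{thm:alpha}
There is a constant $c>0$ with the following property. For every $\eta\in(0,2]$ there are four losses on $\re^2$ that vanish at the origin and satisfy Assumption~\ref{as:main} with $\beta=\lambda=1$ and $\alpha=c\eta^2$, and a point $\bw_0$, such that SGD with $m=1$ and step size $\eta$ has $\cL(\bw_t)=\cL(\bw_0)>0$ for all $t$, whichever indices are drawn.
\end{theorem}

\begin{proof}
Use polar coordinates $(r,\theta)$. Let
\[
\psi(r)=K\int_0^r s\,\Big(\frac{s^2-1}{s^2+1}\Big)^2ds,
\]
with $K$ chosen so that $\psi(1/2)=2$. Then $\psi$ is increasing, $\psi'(1)=0$ and $\psi(r)\le Kr^2/2$. It is a $C^\infty$ function of $r^2$, and $\psi''$ and $\psi'/r$ are bounded, so $\bw\mapsto\psi(\|\bw\|)$ has bounded Hessian. Fix a $C^\infty$ function $\chi:\re\to[0,1]$ that equals $1$ on $[\frac34,\frac54]$ and vanishes outside $[\frac12,\frac32]$, and put $\tau(r)=(r-1)\chi(r)$. For $0<\epsilon\le\frac12$ and $1\le i\le4$, set $\theta_i=\theta+i\pi/2$ and
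\[
q_i(\theta)=\frac{\epsilon\cos^2\theta_i}{1+\sqrt{1-\epsilon^2\cos^2\theta_i}},
\qquad
f_i=\psi(r)+\chi(r)\sin\theta_i+\tau(r)\,q_i(\theta).
\]

\emph{Smoothness and non-negativity.} The $q_i$ and their first two derivatives are bounded uniformly in $\epsilon$. The last two terms of $f_i$ vanish outside the annulus $\frac12\le r\le\frac32$. Hence the Hessians of the $f_i$ have norm at most some $B$ independent of $\epsilon$. On the annulus those two terms total at most $\frac54$ in absolute value, while $\psi\ge2$. So $f_i\ge0$ everywhere, and $f_i(0)=0$.

\emph{The PL inequality.} The four sines sum to zero, so the average of the $f_i$ is $F=\psi+\tau\bar q$, where $\bar q$ is the average of the $q_i$. The numbers $\cos^2\theta_i$ average to $\frac12$, so $\epsilon/4\le\bar q\le\epsilon$. In particular $F\le2\psi\le Kr^2$.

If $|r-1|\le\frac14$, then $\tau'=1$ and $\partial_rF\ge\epsilon/4\ge\epsilon r/5$. Elsewhere $\psi'\ge c_1r$ and $|\tau'|\le c_2r$, for constants $c_1,c_2>0$ independent of $\epsilon$. There $\partial_rF\ge(c_1-c_2\epsilon)r\ge\epsilon r/5$, provided $\epsilon\le\epsilon_0\triangleq\min\{\frac12,\frac{c_1}{c_2+1}\}$. For such $\epsilon$ we obtain, on the whole plane,
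\[
\|\nabla F\|^2\ge\frac{\epsilon^2r^2}{25}\ge\frac{\epsilon^2}{25K}\,F .
\]

\emph{The invariant circle.} If $\|\bw\|=1$, then $\nabla f_i(\bw)$ has radial component $q_i$ and tangential component $\cos\theta_i$. Since $1-\epsilon q_i=\sqrt{1-\epsilon^2\cos^2\theta_i}$,
\[
\|\bw-\epsilon\nabla f_i(\bw)\|^2=(1-\epsilon q_i)^2+\epsilon^2\cos^2\theta_i=1 .
\]

To finish, enlarge $B$ so that $B\ge2/\epsilon_0$, and take $\epsilon=\eta/B$ and $\ell_i=f_i/B$. The $\ell_i$ and $\cL=F/B$ have $1$-Lipschitz gradients, and $\cL$ is $c\eta^2$-PL with $c=1/(25KB^3)$. Because $\eta\nabla\ell_i=\epsilon\nabla f_i$, SGD started on the unit circle never leaves it, and $\cL=\psi(1)/B>0$ on that circle.
\end{proof}

Step sizes above $2$ already diverge on $w^2/2$. So for $\beta=\lambda=m=1$ and $\alpha\le2$, a step size that works for all $\alpha$-PL instances is less than $\sqrt{\alpha/c}$, while Theorem~\ref{thm:main} shows that $\alpha/2$ works. We do not determine the correct order between these two bounds.

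\end{document}
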